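\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{dff}{Definition}
\newtheorem{rmk}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\CC{\mathbb{C}}
\newcommand\X{\mathcal{X}}
\newcommand\M{\mathcal{M}}
\newcommand\PP{\mathcal{P}}
\newcommand\ch{\mathcal{H}}
\newcommand\ut{\mathbf{t}}
\newcommand\Ent{\mathbf{H}}
\newcommand\K{\mathbf{K}}
\newcommand\I{\mathbf{I}}
\newcommand\m{\mathbf{m}}
\newcommand\FS{\{0,1\}^*}
\newcommand\IS{\{0,1\}^\infty}
\newcommand\supp{\mathrm{Supp}}
\newcommand\lem{\stackrel{\ast}{<}}
\newcommand\gem{\stackrel{\ast}{>}}

\begin{document}
\title{\vspace*{-3pc}Uncomputable Measures with No Outliers\\ and No Entropy Oscillation in Discrete Time}
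\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epstein proved lower bounds on outliers, and on the oscillation of algorithmic thermodynamic entropy, for computable measures. Uniform tests are defined for all measures, but we show that his outlier bound and his discrete time bound do not extend to all measures, at any rate. There is a non-atomic probability measure in the plane whose universal uniform test is at most 1 on its support. There is also a computable homeomorphism of a compact space, with no finite orbit, that preserves a mixing measure whose algorithmic entropy is bounded on its support. The oracles that compute such measures are exactly those of PA degree. The first example is impossible on the line. The second is impossible in Euclidean space and in continuous time.
\end{abstract}

\section{Introduction}
A uniform test receives a point and a description of a probability measure, and scores how atypical the point is for that measure. Such tests go back to \cite{Levin76} and were developed for computable metric spaces in \cite{Gacs05,HoyrupRo09,BGHRS11}. There is a universal one, $\ut$. In \cite{Epstein23}, Epstein proved that for computable $\mu$ and computable non-atomic $\lambda$,
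$$\lambda\{\alpha:\ut_\mu(\alpha)>2^n\}>2^{-n-\K(n)-c},$$
where $\K$ is prefix complexity. With $\lambda=\mu$, this says that a computable non-atomic measure produces outliers of every size. Since the test is handed the measure, one might expect to remove computability from this statement by relativization. On the real line the bound does hold for every non-atomic measure (Proposition \ref{prp:line}). In the plane, no positive bound holds.\\

\noindent\textbf{Theorem.} \textit{There is an uncomputable non-atomic probability measure $\mu$ over $\R^2$ with $\ut_\mu(\alpha)\leq 1$ for every $\alpha$ in the support of $\mu$.}\\

The closest earlier result is Levin's neutral measure, for which all points of a compact space pass the universal test \cite{Levin76}. It is studied further in \cite{Gacs05,DayMi13,Canel26}, and it already defeats the bound above when $\lambda$ is allowed to differ from $\mu$. However, neutral measures have atoms \cite{DayMi13}. So they do not address the case $\lambda=\mu$, and they cannot be invariant under dynamics with no finite orbit. They come from a fixed point theorem on a convex set of measures. Our measures come instead from theorems of Borsuk--Ulam type, applied to families of measures that are not convex.

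\subsection{Thermodynamics}
Following \cite{Gacs94,Epstein23}, the algorithmic thermodynamic entropy of a state $\alpha$, in a phase space with volume $\mu$, is $\Ent_\mu(\alpha)=-\log\ut_\mu(\alpha)$. Let $G$ be a computable homeomorphism that preserves $\mu$ and has no finite orbit. Section 7 of \cite{Epstein23} shows that the entropy has to dip ever deeper along an orbit, with
\begin{equation}\label{eq:epstein}
\max_{1\leq k\leq 2^n}\ut_\mu(G^k\alpha)>2^{n-O(\K(n))-c}.
\end{equation}
Two assumptions are made: $\mu$ is computable, and $\alpha$ has finite mutual information $\I(\alpha:\ch)$ with the halting sequence. Our main result is that when both are dropped, the entropy can stay in a bounded interval forever. This happens for all states in the support of a mixing measure, and the dynamics is just a shift.\\

\noindent\textbf{Theorem.} \textit{There is a computable homeomorphism $G$ of a compact computable metric space, with no finite orbit, an uncomputable mixing invariant probability measure $\mu$, and a constant $c$, such that $-1\leq\Ent_\mu(G^k\alpha)\leq c$ for all $\alpha$ in the support of $\mu$ and all $k\in\Z$. On this support, $G$ is minimal and uniquely ergodic.}\\

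Any two states in the support have entropies that stay within a constant of each other. So the conclusion of the No Synchronization Law \cite{Epstein24}, which is stated for computable measures, also fails for this system. In both theorems we determine how uncomputable the measure has to be. An oracle computes such a measure if and only if it has PA degree. In particular the halting sequence suffices, and so do some low sets.

The proof finds, for each large prime $p$, a periodic sequence along which a continuous approximation of the test is at most twice its mean. Fourier constraints, imposed at the same time, force every limit of these sequences to be aperiodic and to generate a mixing measure. The idea of using the $\Z_p$ symmetry of periodic points to obtain an aperiodic counterexample is from \cite{TTY22}, where a system without the marker property is built. A different Borsuk--Ulam obstruction for aperiodic systems appears in \cite{DranishnikovLe25}. Imposing side conditions by enlarging an equivariant map is in the spirit of \cite{BFZ14}.

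\subsection{Forced Oscillation}
The last two sections mark the limits of the example. Each of the two assumptions behind Equation \ref{eq:epstein} is enough without the other. Neither is needed in a Euclidean phase space or in continuous time.\\

\noindent\textbf{Theorem.} \textit{Let $\mu$ be any probability measure preserved by a computable homeomorphism $G$ of $\X$, and let $\alpha$ have an infinite orbit. Equation \ref{eq:epstein} holds if $\mu$ is computable, or if $\X=\R^\ell$, or if $\I(\alpha:\ch)<\infty$.}\\

\noindent\textbf{Proposition.} \textit{Let $\mu$ be any probability measure preserved by a computable flow $G^t$, and let $\alpha$ not be fixed by the flow. There is a $c$ such that for all $n$, the set of $t\in[0,1]$ with $\Ent_\mu(G^t\alpha)<-n$ has Lebesgue measure more than $2^{-n-\K(n)-c}$.}

\section{Uniform Tests and Names}
This section collects the definitions and known results that we use. All measures are Borel probability measures, and $\supp(\mu)$ is the support of $\mu$. The algorithmic probability is $\m$, and $\ch$ is the halting sequence. We write $f\lem g$ for $f=O(g)$, and $a_+$ for $\max\{a,0\}$. The term $[A]$ is 1 if $A$ holds and 0 otherwise.

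\begin{dff}
A \textit{computable metric space} $\X$ is a complete metric space with a dense sequence of ideal points, between which the distances $d$ are uniformly computable. A \textit{name} of $x\in\X$ is an encoded sequence of ideal points $x_n\to x$ with $d(x_n,x_{n+1})<2^{-n}$. An oracle computes $x$ if it computes a name of $x$. A map is computable if an algorithm turns names of arguments into names of values. For a \textit{computable homeomorphism}, we require this of the inverse too.
\end{dff}

An ideal ball has an ideal center and a rational radius. An enumerable union of ideal balls is \textit{r.e.\ open}, and its complement is \textit{effectively closed}. A function $f:\X\to[0,\infty]$ is \textit{lower computable} if the sets $\{f>r\}$ are r.e.\ open, uniformly in rational $r$. The measures over $\X$ form a computable metric space $\M(\X)$ under the Prokhorov metric, which induces weak convergence. Its ideal points are the rational convex combinations of point masses at ideal points \cite{HoyrupRo09}.

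\begin{dff}
A \textit{uniform test} is a lower computable $T:\X\times\M(\X)\to[0,\infty]$ with $\int T(x,\mu)d\mu(x)\leq1$ for all $\mu$. We fix a \textit{universal} uniform test $\ut_\mu(x)=\ut(x,\mu)$, so that $T\lem\ut$ for each uniform test $T$. The \textit{algorithmic thermodynamic entropy} is $\Ent_\mu(x)=-\log\ut_\mu(x)$.
\end{dff}

The constant 1 is a uniform test, so $\Ent$ is bounded above. Also $\ut$ is lower semicontinuous in the pair $(x,\mu)$. Hence it is the pointwise limit of an increasing sequence of bounded nonnegative continuous functions on $\X\times\M(\X)$.

\begin{thr}[\cite{HoyrupRo09}, Theorems 6.1.1 and 6.1.2]\label{thr:dom}
Fix $\mu\in\M(\X)$. If $f:\X\to[0,\infty]$ has $\int fd\mu<\infty$, and one algorithm lower computes $f$ from every name of $\mu$, then $f\lem\ut_\mu$.
\end{thr}

\begin{thr}[Computable Baire theorem, see \cite{HoyrupRo09}]\label{thr:baire}
In a computable metric space, the intersection of a sequence of uniformly r.e.\ open dense sets contains a computable point.
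\end{thr}

An oracle has \textit{PA degree} if it computes a path through every infinite computable binary tree. The halting sequence has PA degree, as do some low sets, and no computable set does \cite{JockuschSo72}.

\begin{thr}[\cite{Miller04}]\label{thr:miller}
Suppose a point $x$ of a computable metric space is computed by an oracle that is not of PA degree. Then $x$ has total degree. That is, some $\zeta\in\IS$ computes $x$, and one algorithm computes $\zeta$ from every name of $x$.
\end{thr}

A compact space is \textit{computably compact} if its finite covers by ideal balls can be enumerated. Countable powers of a closed interval or of the circle are computably compact, and if $\X$ is computably compact then so is $\X\times\M(\X)$, see \cite{BGHRS11}. We use three standard facts about an effectively closed subset $F$ of such a space. Inclusion of $F$ in an r.e.\ open set is semi-decidable. The image of $F$ under a computable map is effectively closed. If $F$ is nonempty, every oracle of PA degree computes a point of $F$.

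\section{Measures without Outliers}
In this section we prove the first main result, Theorem \ref{thr:plane}. The measure is carried by a Cantor set whose pieces can be rotated independently. We identify $\R^2$ with $\CC$.

\begin{dff}[Mobiles]
A \textit{mobile} is a family $u=(u_w)$ of complex numbers of modulus 1, indexed by the nonempty binary strings, with $u_{w0}=-u_{w1}$ for all $w\in\FS$. For a finite or infinite binary sequence $\omega$, let
$$z_u(\omega)=\sum_{w\textrm{ a nonempty prefix of }\omega}3^{-|w|}u_w.$$
Let $\mu_u$ and $\mu^m_u$ be the images under $z_u$ of the uniform measures over $\IS$ and $\{0,1\}^m$.
\end{dff}

The space of mobiles is a countable power of the circle, and both $z_u(\omega)$ and $\mu_u$ are computable from their arguments. If $\omega,\omega'\in\IS$ first differ at position $i$, then
$$|z_u(\omega)-z_u(\omega')|\geq2\cdot3^{-i}-2\sum_{l>i}3^{-l}=3^{-i}.$$
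So $z_u$ embeds $\IS$ in the plane, and $\mu_u$ is non-atomic with support $z_u(\IS)$.

The next lemma is a case of Gromov's Borsuk--Ulam theorem for binary trees \cite{Gromov03,Memarian11}. We include its proof.

\begin{lmm}\label{lmm:tree}
For continuous $f:\CC\times\M(\CC)\to\R$ and $m\geq1$, there is a mobile $u$ such that $f(z_u(w),\mu_u^m)$ has the same value for all $w\in\{0,1\}^m$.
\end{lmm}
\begin{proof}
Only the $u_w$ with $|w|\leq m$ matter, and they range over a torus $T$ of dimension $N=2^m-1$. Let $\Gamma$ be the automorphism group of the rooted binary tree of depth $m$. It has order $2^N$ and acts on $T$ by $(\gamma u)_w=u_{\gamma^{-1}w}$. The action is free. Indeed, a shortest string $w$ moved by $\gamma\neq1$ is exchanged with its sibling, so $(\gamma u)_w=-u_w$. We have $z_{\gamma u}(w)=z_u(\gamma^{-1}w)$ and $\mu^m_{\gamma u}=\mu^m_u$.

Let $W$ be the $N$-dimensional space of real functions on $\{0,1\}^m$ with mean 0. Equivariant maps $T\to W$ are the sections of the rank $N$ vector bundle $(T\times W)/\Gamma$ over the closed $N$-manifold $T/\Gamma$. One such map is
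$$u\mapsto\mathrm{Re}\,z_u=\sum_{|v|<m}3^{-|v|-1}\mathrm{Re}(u_{v0})\,\eta_v,$$
where $\eta_v$ is $1$ on extensions of $v0$, $-1$ on extensions of $v1$, and 0 elsewhere. The $\eta_v$ are a basis of $W$. So this map vanishes exactly when every $u_{v0}$ is $\pm\sqrt{-1}$. These $2^N$ zeros are transversal and form a single $\Gamma$-orbit. Thus the bundle has a section with exactly one zero, which is transversal. Its top Stiefel--Whitney class is therefore nonzero, and every continuous section has a zero. Apply this to the map sending $u$ to the function $w\mapsto f(z_u(w),\mu^m_u)$ minus its mean.
\end{proof}

\begin{thr}\label{thr:plane}
There is a non-atomic probability measure $\mu$ over $\R^2$ with $\ut_\mu\leq1$ on $\supp(\mu)$. Every oracle of PA degree computes such a measure.
\end{thr}
\begin{proof}
Let $f_1\leq f_2\leq\dots$ be nonnegative continuous functions converging to $\ut$, and let
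$$F_l=\{u:f_l(z_u(\omega),\mu_u)\leq1\textrm{ for all }\omega\in\IS\}.$$
These sets are compact and decreasing. To see that $F_l$ is nonempty, let $u(m)$ be the mobile given by Lemma \ref{lmm:tree} for $f_l$ and $m$, and let $\nu_m=\mu^m_{u(m)}$. The common value in the lemma equals $\int f_l(x,\nu_m)d\nu_m(x)\leq\int\ut_{\nu_m}d\nu_m\leq1$. Pass to a subsequence along which $u(m)$ converges to a mobile $u$. Then $z_{u(m)}(\omega_1\dots\omega_m)\to z_u(\omega)$ uniformly in $\omega$, so $\nu_m\to\mu_u$. By continuity of $f_l$, we get $u\in F_l$.

By compactness, the set
$$F=\bigcap_lF_l=\{u:\ut_{\mu_u}(z_u(\omega))\leq1\textrm{ for all }\omega\in\IS\}$$
is nonempty, and $\mu_u$ is as required for each $u\in F$. By lower semicontinuity, it is enough to impose the condition for the eventually zero sequences $\omega$. So $F$ is effectively closed, and each oracle of PA degree computes some $u\in F$, and hence $\mu_u$.
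\end{proof}

The next two propositions show that neither the dimension nor the degree can be lowered. The second one follows the argument used for neutral measures in \cite{DayMi13}.

\begin{prp}\label{prp:line}
For each non-atomic $\mu\in\M(\R)$ there is a $c$ with $\mu\{x:\ut_\mu(x)>2^n\}>2^{-n-\K(n)-c}$ for all $n$.
\end{prp}
\begin{proof}
The open sets $A_n=\{x:\mu((-\infty,x])<2^{-n-\K(n)}\}$ can be enumerated from any name of $\mu$. As $\mu$ is non-atomic, $\mu(A_n)=2^{-n-\K(n)}$. By Theorem \ref{thr:dom}, $\sum_n2^n[x\in A_n]\lem\ut_\mu(x)$. So for some constant $b$, we have $\ut_\mu>2^n$ on $A_{n+b}$, and $\K(n+b)\leq\K(n)+O(1)$.
\end{proof}

\begin{prp}\label{prp:pa}
If $\mu\in\M(\X)$ is non-atomic and $\ut_\mu$ is bounded on $\supp(\mu)$, then every oracle that computes $\mu$ has PA degree.
\end{prp}
\begin{proof}
Otherwise, take $\zeta$ from Theorem \ref{thr:miller}. Using $\zeta$, search for each $n$ for an ideal ball $B_n=B(s,r)$ with $\mu(B_n)>0$ and $\mu\{x:d(x,s)\leq r\}<4^{-n}$. Both conditions are semi-decidable, and such a ball exists because $\mu$ is non-atomic. The balls depend only on $\zeta$, so Theorem \ref{thr:dom} gives $\sum_n2^n[x\in B_n]\lem\ut_\mu(x)$. Each $B_n$ meets $\supp(\mu)$, a contradiction.
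\end{proof}

\section{Stationary Measures on the Hilbert Cube}
For the dynamical example, the mobiles have to be replaced by a compact family of mixing invariant measures. This section defines the family and proves the counterpart of Lemma \ref{lmm:tree}.

Let $Q=[-1,1]^\Z$, with metric $d(x,y)=\sum_k2^{-|k|}|x_k-y_k|$ and shift $(Gx)_k=x_{k+1}$. Let $g_1,g_2,\dots$ be an effective list of all monomials in the coordinates, with $g_1(x)=x_0$ and $g_2(x)=x_0^2$. Then $|g_j|\leq1$, and the span of the $g_j$ is dense in the continuous functions on $Q$. Put $M_j=2^{j+4}$, so $\sum_j1/M_j=1/16$.

Write $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and let $\|\theta\|$ be the distance from $\theta$ to $\Z$. The numbers
$$\kappa_j(0)=\frac1{M_j},\qquad\kappa_j(i)=\frac1{M_j}\left(\frac{\sin(\pi i/M_j)}{\pi i/M_j}\right)^2\quad(i\neq0)$$
are the Fourier coefficients of a tent function:
\begin{equation}\label{eq:tent}
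\sum_{i\in\Z}\kappa_j(i)e(i\theta)=(1-M_j\|\theta\|)_+.
\end{equation}
In particular they sum to 1. The weighted time averages $A_j(x)=\sum_i\kappa_j(i)g_j(G^ix)$ are uniformly computable functions on $Q$.

\begin{dff}\label{dff:pairs}
Let $\PP$ be the set of pairs $(x,\mu)\in Q\times\M(Q)$ with the following properties.
\begin{enumerate}
\item[(P1)] $A_j(G^kx)=\int g_jd\mu$ for all $j\geq1$ and $k\in\Z$.
\item[(P2)] $\int g_1d\mu=0$ and $\int g_2d\mu=1/16$.
\item[(P3)] For all $j,N\geq1$ and all reals $c_1,\dots,c_N$,
$$\int\Big(\sum_{k=1}^Nc_k\Big(g_j\circ G^k-\int g_jd\mu\Big)\Big)^2d\mu\leq M_j\sum_{k=1}^Nc_k^2.$$
\end{enumerate}
\end{dff}

It is enough to require (P3) for rational $c_k$, so $\PP$ is effectively closed. If $(x,\mu)\in\PP$, then $(y,\mu)\in\PP$ for every $y$ in the orbit closure of $x$. Recall that an invariant measure is \textit{mixing} if $\mu(A\cap G^{-k}B)\to\mu(A)\mu(B)$ for all Borel sets $A$ and $B$.

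\begin{lmm}\label{lmm:mixing}
If $(x,\mu)\in\PP$, then $\mu$ is the unique invariant measure on the orbit closure of $x$. It is mixing and non-atomic, and $x$ is not periodic.
\end{lmm}
\begin{proof}
The orbit closure is compact, so it carries an invariant measure. For any such measure $\nu$, invariance and (P1) give $\int g_jd\nu=\int A_jd\nu=\int g_jd\mu$ for all $j$. So $\nu=\mu$.

Fix $j$ and a real $\phi\in L^2(\mu)$. Let $\psi_k=g_j\circ G^k-\int g_jd\mu$ and $c_k=\int\psi_k\phi\,d\mu$. By (P3) and the Cauchy--Schwarz inequality,
$$\sum_{k=1}^Nc_k^2=\int\phi\sum_{k=1}^Nc_k\psi_k\,d\mu\leq\|\phi\|_2\Big(M_j\sum_{k=1}^Nc_k^2\Big)^{1/2}.$$
Thus $\sum_kc_k^2\leq M_j\|\phi\|_2^2$, and $c_k\to0$. The span of the $g_j$ is dense in $L^2(\mu)$, so $\mu$ is mixing.

A mixing measure with an atom is a point mass, which (P2) excludes. If $x$ were periodic, then $\mu$ would have finite support.
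\end{proof}

We write $\Z_p$ for the cyclic group of prime order $p$.

\begin{thr}[\cite{Dold83}, see also \cite{Matousek03}]\label{thr:dold}
There is no continuous equivariant map from an $n$-connected $\Z_p$-space to a free paracompact $\Z_p$-space of dimension at most $n$.
\end{thr}

\begin{cor}\label{cor:sparse}
Let $\Z_p$ act orthogonally on Euclidean spaces $V$ and $W$, with $\dim V\geq2$. Let $C\subseteq W$ be an invariant finite union of linear subspaces of dimension less than $\dim V$, containing no nonzero fixed vector. Then every continuous equivariant map from a sphere centered at the origin of $V$ into $C$ has a zero.
\end{cor}
\begin{proof}
Otherwise, normalize the map so that its values are unit vectors of $C$. These form a finite union of spheres of dimension at most $\dim V-2$, on which the action is free because $p$ is prime. The domain is $(\dim V-2)$-connected. This contradicts Theorem \ref{thr:dold}.
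\end{proof}

The next lemma is the main step. Its proof imposes many more conditions than there are variables. This is possible because each family of inequalities can fail at only a limited number of places at once, and Corollary \ref{cor:sparse} counts only those places.

\begin{lmm}\label{lmm:flat}
For each continuous $f:Q\times\M(Q)\to[0,\infty)$ there is $(x,\mu)\in\PP$ with
\begin{equation}\label{eq:flat}
f(G^kx,\mu)\leq2\int f(y,\mu)d\mu(y)\qquad\textrm{for all }k\in\Z.
\end{equation}
\end{lmm}
\begin{proof}
Fix a prime $p\geq5$. Let $V$ be the space of real $p$-periodic sequences with mean 0. It has dimension $p-1$, and $\Z_p$ acts on it by the shift. Let $S$ be the sphere $\{v\in V:\sum_{k\in\Z_p}v_k^2=p/16\}$. To $v\in S$ we attach a periodic point $x\in Q$, a measure $\mu$, and Fourier coefficients, by
$$x_k=\max\{-1,\min\{1,v_k\}\},\qquad\mu=\frac1p\sum_{k\in\Z_p}\delta_{G^kx},\qquad\hat g_j(r)=\frac1p\sum_{k\in\Z_p}g_j(G^kx)e(-rk/p).$$
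All of these are continuous in $v$. Shifting $v$ replaces $x$ by $Gx$, leaves $\mu$ unchanged, and multiplies $\hat g_j(r)$ by $e(r/p)$. Note that $\hat g_j(0)=\int g_jd\mu$, and that $\hat g_j(-r)$ is the conjugate of $\hat g_j(r)$.

Let $\Phi(v)$ be the vector made of the following blocks of coordinates.
\begin{enumerate}
\item[(a)] The reals $(|v_k|-1)_+$, for $k\in\Z_p$. At most $p/16$ of them are nonzero, as $v\in S$.
\item[(b)] The reals $\big(f(G^kx,\mu)-2\int f(y,\mu)d\mu(y)\big)_+$, for $k\in\Z_p$. The integral is the mean of the nonnegative numbers $f(G^kx,\mu)$, so at most $p/2$ of these coordinates are nonzero.
\item[(c)] For each $j\leq p$, the complex numbers $\hat g_j(r)$, for $1\leq r<p/M_j$. There are at most $p/M_j$ of them.
\item[(d)] For each $j\leq p$, the complex numbers $\hat g_j(r)\big(|\hat g_j(r)|^2-M_j/p\big)_+$, for $1\leq r<p/2$. By Parseval's identity, $\sum_{1\leq r<p/2}|\hat g_j(r)|^2\leq1/2$. So at most $p/(2M_j)$ of them are nonzero.
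\end{enumerate}
Let the generator of $\Z_p$ act on blocks (a) and (b) by the cyclic shift, and on coordinate $r$ of blocks (c) and (d) by multiplication by $e(r/p)$. Then $\Phi$ is continuous and equivariant. Let $C$ be the set of vectors that obey, in every block, the stated bound on the number of nonzero coordinates. It is an invariant finite union of linear subspaces, each of real dimension at most
$$\frac p{16}+\frac p2+\sum_j\Big(\frac{2p}{M_j}+\frac p{M_j}\Big)\leq\frac{3p}4<p-1.$$
A fixed vector of $C$ vanishes in blocks (c) and (d), since $e(r/p)\neq1$. It is constant in each of the blocks (a) and (b) and has a zero coordinate in each, so it vanishes there too. By Corollary \ref{cor:sparse}, there is $v\in S$ with $\Phi(v)=0$.

Consider the pair $(x,\mu)$ attached to this $v$. By (a), $x=v$, so (P2) holds. By (b), Equation \ref{eq:flat} holds. By Fourier inversion, Equation \ref{eq:tent}, and (c), for $j\leq p$ and all $k$,
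$$A_j(G^kx)=\sum_{|r|<p/2}\hat g_j(r)\,(1-M_j|r|/p)_+\,e(rk/p)=\hat g_j(0).$$
So (P1) holds for $j\leq p$. By (d), $|\hat g_j(r)|^2\leq M_j/p$ for $j\leq p$ and all nonzero $r\in\Z_p$. So for $j,N\leq p$, two uses of Parseval's identity show that the left side of (P3) is
$$\sum_{r\in\Z_p\setminus\{0\}}|\hat g_j(r)|^2\Big|\sum_{k=1}^Nc_ke(rk/p)\Big|^2\leq\frac{M_j}p\sum_{r\in\Z_p}\Big|\sum_{k=1}^Nc_ke(rk/p)\Big|^2=M_j\sum_{k=1}^Nc_k^2.$$

We now have one pair for each prime $p\geq5$. Each instance of (P1), (P2), (P3), and Equation \ref{eq:flat} is a closed condition, and it holds for all large $p$. So any subsequential limit of the pairs, in the compact space $Q\times\M(Q)$, satisfies all of them.
\end{proof}

\section{Entropy without Oscillation}
In this section we prove the second main result, Theorem \ref{thr:main}. The cube $Q$ has finite orbits, and the projection of $\PP$ to $Q$ need not have a dense sequence of computable points. So we first choose a phase space between the two.

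\begin{lmm}\label{lmm:space}
There is a closed shift-invariant $\X\subset Q$ with no periodic point, which has a dense sequence of uniformly computable points and contains $x$ for every $(x,\mu)\in\PP$.
\end{lmm}
\begin{proof}
Let $z\in Q$ be given by $z_k=\cos(2\pi k\sqrt2)$. Its orbit closure consists of the sequences $\cos(2\pi(\theta+k\sqrt2))$. This is a computable image of the circle and has no periodic point. Let $Y$ be its union with the projection of $\PP$ to $Q$. Then $Y$ is invariant and effectively closed, and by Lemma \ref{lmm:mixing} it has no periodic point.

Fix $q\geq1$. The r.e.\ open sets
$$O_{q,N}=\{x\in Q:|x_i-x_{i+q}|>1/N\textrm{ for some }i\textrm{ with }0\leq i<i+q<N\}$$
increase with $N$, and they cover $Y$. Indeed, if $x\in Y$ had $x_i=x_{i+q}$ for all $i\geq0$, then $G^{mq}x$ would converge to a periodic point of $Y$. So we can compute from $q$ a number $N_q>q$ with $Y\subseteq O_{q,N_q}$.

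Call a finite or infinite word over $[-1,1]$ \textit{admissible} if, for every $q$, each block of $N_q$ consecutive entries has two entries, $q$ places apart, that differ by more than $1/N_q$. All points of $Y$ are admissible, and so are their subwords. A finite word is subject to finitely many of these conditions. So admissibility of finite words is an open property, and it is decidable for rational words.

Let $\mathcal S$ be the set of all shifts of sequences obtained from $z$ by overwriting one finite interval with an admissible rational word. Its members can be listed as uniformly computable points. Let $\X$ be the closure of $\mathcal S$. It is invariant. It contains $Y$, since each finite subword of a point of $Y$ is a limit of admissible rational words.

Each $s\in\mathcal S$ is a concatenation of three admissible words, so any $3N_q$ consecutive entries include $N_q$ consecutive entries from one of them. Hence $\max_{0\leq i<3N_q}|s_i-s_{i+q}|\geq1/N_q$. This inequality passes to the closure, so no point of $\X$ has period $q$.
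\end{proof}

With ideal points $\mathcal S$ and the metric of $Q$, the set $\X$ is a compact computable metric space. The inclusions $\X\subset Q$ and $\M(\X)\subset\M(Q)$ are isometric, and they send ideal points to uniformly computable points. So for points of the smaller spaces, names can be translated in both directions, by searching for nearby ideal points. In particular $G$ is a computable homeomorphism of $\X$.

\begin{thr}[Entropy without Oscillation]\label{thr:main}
There is a compact computable metric space $\X$, a computable homeomorphism $G$ of $\X$ with no finite orbit, and an invariant probability measure $\mu$, with the following properties.
\begin{enumerate}
\item $\mu$ is non-atomic and mixing, and $G$ is minimal and uniquely ergodic on $\supp(\mu)$.
\item There is a $c$ with $-1\leq\Ent_\mu(G^k\alpha)\leq c$ for all $\alpha\in\supp(\mu)$ and $k\in\Z$.
\end{enumerate}
For this $\X$ and $G$, an oracle computes such a measure if and only if it has PA degree.
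\end{thr}
\begin{proof}
Take $\X$ from Lemma \ref{lmm:space}, and let $\ut$ be the universal uniform test of $\X$. By Lemma \ref{lmm:mixing}, $\PP\subseteq\X\times\M(\X)$. Let $f_1\leq f_2\leq\dots$ be nonnegative continuous functions on $\X\times\M(\X)$ converging to $\ut$. The sets
$$F_l=\{(x,\mu)\in\PP:f_l(G^kx,\mu)\leq2\textrm{ for all }k\in\Z\}$$
are compact and decreasing. By the Tietze theorem, $f_l$ has a nonnegative continuous extension to $Q\times\M(Q)$. Let $(x,\mu)$ be the pair that Lemma \ref{lmm:flat} gives for this extension. As $\mu$ is carried by $\X$, we have $\int f_l(y,\mu)d\mu(y)\leq\int\ut_\mu d\mu\leq1$. So $(x,\mu)\in F_l$. By compactness,
$$F=\bigcap_lF_l=\{(x,\mu)\in\PP:\ut_\mu(G^kx)\leq2\textrm{ for all }k\in\Z\}$$
is nonempty.

Let $(x,\mu)\in F$. By Lemma \ref{lmm:mixing}, $\mu$ is non-atomic and mixing, and it is the only invariant measure on the orbit closure of $x$, which contains $\supp(\mu)$. A nonempty closed invariant subset of $\supp(\mu)$ carries an invariant measure. That measure must be $\mu$, so the subset is all of $\supp(\mu)$. This proves the first property.

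By lower semicontinuity, $\ut_\mu\leq2$ on the orbit closure of $x$. So $\Ent_\mu\geq-1$ on the invariant set $\supp(\mu)$. Since $\Ent$ is bounded above, the second property follows.

The set $\{\ut>2\}$ is an enumerable union of products of ideal balls of $\X$ and $\M(\X)$. Taking the balls with the same centers and radii in $Q$ and $\M(Q)$, we get an r.e.\ open subset of $Q\times\M(Q)$ whose trace on $\X\times\M(\X)$ is $\{\ut>2\}$. So $F$ is effectively closed in $Q\times\M(Q)$, and each oracle of PA degree computes a pair in $F$. The converse is Proposition \ref{prp:pa}.
\end{proof}

\begin{rmk}
The existence statements of Theorems \ref{thr:plane} and \ref{thr:main} use no computability of the test, only its lower semicontinuity. They remain true when the universal test is given any fixed oracle, with $\mu$ depending on the oracle.
\end{rmk}

\section{Discrete Dynamics}
This section gives three conditions, each of which rules out bounded entropy along an infinite orbit. Here $G$ is any computable homeomorphism of a computable metric space $\X$. The common tool is the greedy construction from Krieger's marker lemma, see \cite{Boyle83}.

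\begin{dff}[\cite{Levin74,Epstein23}]
For strings, $\I(x:y)=\K(x)+\K(y)-\K(x,y)$. For $\xi\in\IS$,
$$\I(\xi:\ch)=\log\sum_{x,y\in\FS}\m(x|\xi)\m(y|\ch)2^{\I(x:y)}.$$
For $\alpha\in\X$, the term $\I(\alpha:\ch)$ is the infimum of $\I(\xi:\ch)$ over the names $\xi$ of $\alpha$.
\end{dff}

\begin{dff}
A sequence $h=(h_i)$ of continuous functions $\X\to\R$ \textit{resolves} $\alpha$ if $h_i(G^k\alpha)\neq0$ for all $i\in\N$ and $k\in\Z$, and for each $q\geq1$ some $h_i$ has opposite signs at $\alpha$ and $G^q\alpha$.
\end{dff}

\begin{lmm}\label{lmm:marker}
For each $h$ and $n\geq1$ there is an open set $U_n(h)$, enumerable uniformly from $n$ and $h$, with $\mu(U_n(h))\leq2^{1-n}$ for every invariant $\mu$. If $h$ resolves $\alpha$, then $G^k\alpha\in U_n(h)$ for some $1\leq k\leq2^n$.
\end{lmm}
\begin{proof}
Let $N=2^{n-1}$, and let $\sigma$ be the shift of $\{+,-\}^{\N\times\Z}$ in the second index. List the cylinders $C_1,C_2,\dots$ that are disjoint from their images under $\sigma^q$ for all $0<q<N$. They cover the non-periodic points. Define clopen sets
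$$E_l=C_l\setminus\bigcup_{l'<l}\ \bigcup_{|q|<N}\sigma^qE_{l'},$$
and let $E=\bigcup_lE_l$. Then $E$ is r.e.\ open, $E\cap\sigma^qE=\emptyset$ for $0<q<N$, and each non-periodic point lies in $\sigma^qE$ for some $|q|<N$.

For $x\in\X$, let $\omega(x)_{i,k}$ be $+$ if $h_i(G^kx)\geq0$ and $-$ otherwise, so $\omega(Gx)=\sigma\omega(x)$. Put $x$ in $U_n(h)$ if the signs of finitely many nonzero values $h_i(G^kx)$ specify a cylinder contained in $E$. This set is open and can be enumerated as claimed. It is contained in $\omega^{-1}(E)$. So its images under $G^0,\dots,G^{N-1}$ are disjoint, and its measure is at most $1/N$.

If $h$ resolves $\alpha$, then $\omega(G^N\alpha)$ is not periodic, so $\omega(G^{N-q}\alpha)\in E$ for some $|q|<N$. No $h_i$ vanishes on the orbit, so $G^{N-q}\alpha\in U_n(h)$.
\end{proof}

In the next theorem, the Euclidean case uses general position, as does the construction of markers for finite dimensional systems in \cite{Gutman15}. The last case uses the idea from \cite{EpsteinLe11} that a large set with no simple member has high information with $\ch$.

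\begin{thr}\label{thr:discrete}
Let $\mu$ be any probability measure preserved by a computable homeomorphism $G$ of $\X$. Let $\alpha$ have an infinite orbit, and let $T_n=\max_{1\leq k\leq2^n}\ut_\mu(G^k\alpha)$. In each of the following cases there is a $c$ such that the bound holds for all $n\geq1$.
\begin{enumerate}
\item If $\mu$ is computable, then $T_n>2^{n-\K(n)-c}$.
\item If $\X=\R^\ell$, then $T_n>2^{n-\K(n)-c}$.
\item If $\I(\alpha:\ch)<\infty$, then $T_n>2^{n-5\K(n)-c}$.
\end{enumerate}
\end{thr}
\begin{proof}
For computable $h$, Lemma \ref{lmm:marker} and Theorem \ref{thr:dom} give $\sum_n2^{n-\K(n)}[x\in U_n(h)]\lem\ut_\mu(x)$. So in the first two cases it is enough to find a computable $h$ that resolves $\alpha$.

(1) By Lemma 5.1.1 of \cite{HoyrupRo09}, there is a basis of balls $B(s_i,r_i)$, with uniformly computable centers and radii, whose spheres are $\mu$-null. Let $h_i(x)=d(x,s_i)-r_i$. If some $h_i$ vanishes on the orbit of $\alpha$, then $G\alpha$ lies in an effectively closed null set. By Lemma 6.2.1 of \cite{HoyrupRo09}, this gives $T_n=\infty$. Otherwise $h$ resolves $\alpha$.

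(2) Let $\mathcal C$ be the space of continuous functions $\R^\ell\to\R$ with locally uniform convergence. It is a computable metric space, with the rational polynomials as ideal points, and so is $\mathcal C^\N$. Fix distinct indices $i_0,\dots,i_\ell$, integers $k_0,\dots,k_\ell$, and $R\in\N$. The set of $h\in\mathcal C^\N$ for which the map
$$(h_{i_0}\circ G^{k_0},\dots,h_{i_\ell}\circ G^{k_\ell}):\R^\ell\to\R^{\ell+1}$$
has no zero in $[-R,R]^\ell$ is r.e.\ open, uniformly in these parameters. It is also dense. To see this, approximate the displayed map by a polynomial map. Its image is Lebesgue null, so it omits 0 after an arbitrarily small translation. Then compose coordinate $l$ with $G^{-k_l}$ to get the new $h_{i_l}$.

For $m\in\N$ and an ideal ball $B$ of $\mathcal C$, the set of $h$ with $h_i\in B$ for some $i>m$ is also r.e.\ open and dense. By Theorem \ref{thr:baire}, some computable $h$ lies in all the sets of both kinds. At most $\ell$ of its functions have a zero on the orbit of $\alpha$, and each tail of $h$ is dense in $\mathcal C$. So some tail of $h$ resolves $\alpha$.

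(3) List the ideal balls as $B(s_i,a_i)$. Split $\rho\in\IS$ effectively into infinitely many subsequences, and read them as binary expansions of reals $\rho_i\in[0,1]$. Let $h^\rho_i(x)=d(x,s_i)-a_i(1+\rho_i)$. Any two distinct points get opposite signs from some $h_i^\rho$. The orbit of $\alpha$ is countable, so $h^\rho$ resolves $\alpha$ for almost every $\rho$, under the uniform measure.

Identify clopen subsets of $\IS$ with strings that encode them, and call such a set \textit{large} if its uniform measure is at least $1/2$. Let $\xi$ be a name of $\alpha$ with $\I(\xi:\ch)<\infty$. By Lemma \ref{lmm:marker}, the open set
$$\{\rho:G^k\alpha\in U_n(h^\rho)\textrm{ for some }1\leq k\leq2^n\}$$
has measure 1, and it can be enumerated from $\xi$ and $n$. So $\xi$ computes from $n$ a large subset $D_n$ of it, and $\m(D_n|\xi)\gem2^{-\K(n)}$.

For each $j\geq1$ we enumerate, with no oracle, a set $R_j$ of eventually zero sequences. Approximate the weights $\m(D)$ from below. Suppose we see finitely many large sets, all disjoint from the current $R_j$, with total weight so far above $2^{-j}$. By averaging, some eventually zero sequence lies in sets that carry at least half of this weight. Add it to $R_j$ and continue. Each addition meets, for the first time, sets of total weight above $2^{-j-1}$. So $|R_j|\leq2^{j+1}$.

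Let $\mathcal B_j$ be the family of large sets that miss the final $R_j$. Its weight is at most $2^{-j}$, and $\ch$ decides membership in it. So $D\mapsto\sum_j2^{j/2}\m(D)[D\in\mathcal B_j]$ is summable and lower computable from $\ch$. Thus $\m(D|\ch)\gem2^{j/2}\m(D)$ for $D\in\mathcal B_j$. If $D_n\in\mathcal B_j$, then the term $x=y=D_n$ in the definition of $\I(\xi:\ch)$ gives
$$2^{\I(\xi:\ch)}\gem\m(D_n|\xi)\,\m(D_n|\ch)/\m(D_n)\gem2^{j/2-\K(n)}.$$
So there is a constant $b$ such that $D_n$ meets $R_j$ for $j=2\K(n)+b$. Finally, the function
$$f(x)=\sum_{n,j\geq1}\ \sum_{\rho\in R_j}2^{n-\K(n)-2j}\,[x\in U_n(h^\rho)]$$
is lower computable, with $\int fd\mu\leq4$. So $f\lem\ut_\mu$. For each $n$, we have $f(G^k\alpha)\geq2^{n-5\K(n)-2b}$ for some $1\leq k\leq2^n$.
\end{proof}

\begin{cor}
In the system of Theorem \ref{thr:main}, every $\alpha\in\supp(\mu)$ has $\I(\alpha:\ch)=\infty$.
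\end{cor}

\section{Continuous Dynamics}
Theorem \ref{thr:main} has no counterpart for flows. A \textit{computable flow} is an action $G^t$ of $\R$ on $\X$ for which $(t,x)\mapsto G^tx$ is computable. A state fixed by the flow has constant entropy, so it has to be excluded. For all other states, the lower bound of Section 6 of \cite{Epstein23} holds with no assumption on the invariant measure or on the halting sequence. The proof uses Whitney's construction of local cross sections \cite{Whitney33}.

\begin{prp}
Let $L$ be Lebesgue measure, let $\mu$ be any probability measure preserved by a computable flow $G^t$, and let $\alpha$ not be fixed by the flow. There is a $c$ such that for all $n$,
$$L\{t\in[0,1]:\Ent_\mu(G^t\alpha)<-n\}>2^{-n-\K(n)-c}.$$
\end{prp}
\begin{proof}
Choose a rational $a>0$ with $G^a\alpha\neq\alpha$, and a computable $\phi:\X\to[0,1]$ with $\phi(G^a\alpha)-\phi(\alpha)>1/2$. The functions $\theta(x)=\int_0^a\phi(G^sx)ds$ and $v(x)=\phi(G^ax)-\phi(x)$ are computable, and
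$$\frac d{dt}\theta(G^tx)=v(G^tx)\in[-1,1].$$
Choose a rational $\delta\in(0,1]$ with $v(G^t\alpha)>1/2$ for $|t|\leq2\delta$, and a rational $r$ with $\theta(\alpha)<r<\theta(G^\delta\alpha)$. With $\epsilon_n=2^{-n-\K(n)}$, the sets
$$U_n=\Big\{x:\min_{|s|\leq\delta}v(G^sx)>1/2\textrm{ and }|\theta(x)-r|<\epsilon_n\Big\}$$
are uniformly r.e.\ open.

If the orbit of $x$ visits $U_n$ during $[0,\delta]$, then $\theta(G^tx)$ has derivative above $1/2$ on all of $[0,\delta]$. So no orbit spends more than $4\epsilon_n$ of this time interval in $U_n$. By invariance and Fubini's theorem, $\delta\mu(U_n)\leq4\epsilon_n$. Theorem \ref{thr:dom} then gives $\sum_n2^n[x\in U_n]\lem\ut_\mu(x)$. So for some constant $b$, we have $\Ent_\mu<-n$ on $U_{n+b}$.

For $t\in[0,\delta]$, the point $G^t\alpha$ meets the first condition defining $U_n$. The function $\theta(G^t\alpha)$ is 1-Lipschitz and takes the value $r$ in this interval. So the orbit of $\alpha$ spends time at least $\min\{\delta,\epsilon_{n+b}\}\gem2^{-n-\K(n)}$ in $U_{n+b}$ during $[0,\delta]$.
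\end{proof}

\end{document}
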